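# A Sharp Penalty Threshold and Adaptive Rates for the Unconstrained Heckman–Singer Estimator in Weibull Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Heckman–Singer estimator for the Weibull mixture when the mixing distribution is unconstrained and each mass point costs $\lambda_n$ units of log likelihood. We assume uncensored durations, bounded nondegenerate covariates, a compact set of structural parameters, a frailty with some positive and some negative moment, and $0\le\lambda_n\le\exp\{(\log n)^{1/3}\}$. The fitted model identifies the scale parameter only up to an interval. If $\liminf\lambda_n>1$, as for AIC and BIC, the estimator converges to the upper end of that interval, which is the true value whenever the frailty has a finite mean. If $\limsup\lambda_n<1$, it converges to the smallest scale allowed. In the first case the error is at most $n^{-d/(2d+1)+o(1)}$ whenever the frailty has $1+d$ moments, $d>0$. Thus the exponent in Ishwaran's lower bound is attained for every $d$ by one estimator, which uses no moment constraint.

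*Key words and phrases.* Weibull mixture, information criterion, structural parameter, adaptive estimation, Blaschke product.

## 1. Introduction

In the duration model of Heckman and Singer (1984), a spell $T$ with covariate vector $Z$ satisfies

$$\log T=\theta(\beta'Z+\log W-\log V).\tag{1}$$

Here $W$ is standard exponential, the frailty $V>0$ has an unknown distribution, and $Z,W,V$ are independent. The purpose of the model is to separate duration dependence, measured by the Weibull shape $1/\theta$, from heterogeneity.

Without further information this cannot be done. Jewell (1982) noticed that a mixture with scale $\theta$ is also a mixture with any smaller scale. Ishwaran (1996a) made this change of scale explicit, and used it to show that under a bound on moments of order $1+d$ no estimator of $\theta$ has a uniform rate better than $n^{-d/(2d+1)}$. Estimators that attain or approach this rate, each designed for a given moment condition, were constructed by Honoré (1990, 1997) and Ishwaran (1996b).

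Applied work commonly proceeds differently. A discrete frailty distribution $F$ is fitted with no moment constraint, and its number $|F|$ of mass points is chosen by maximizing

$$\text{log likelihood}-\lambda_n|F|.\tag{2}$$

A mass point carries two parameters, so AIC has $\lambda_n=2$, the Hannan–Quinn criterion has $\lambda_n=2\log\log n$, and BIC has $\lambda_n=\log n$. In simulations of a related discrete-time model, Baker and Melino (2000) found large biases without a penalty and a marked improvement with one. For further simulation evidence see Gaure, Røed and Zhang (2007) and Lombardi, van den Berg and Vikström (2021). We know of no theory for (2) in model (1). The results of Leroux (1992), Keribin (2000) and Gassiat and van Handel (2013) concern identified mixtures, whereas here a whole interval of scales fits the population exactly.

We show that the penalty does the work of the identifying constraint, provided it exceeds one half of Akaike's. Our assumptions, listed in Condition 4, are bounded nondegenerate covariates, a compact parameter set, $\mathbb E(V^s+V^{-s})<\infty$ for some $s>0$, and a mild upper bound on $\lambda_n$.

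Theorem 34 gives the threshold. If $\liminf\lambda_n>1$, the estimate of $\theta$ converges to the largest admissible scale compatible with the distribution of the data. That is the true scale if $\mathbb EV<\infty$, and also if the law of $V$ has an atom or a gap in its support. If $\limsup\lambda_n<1$, the estimate converges to the lower boundary of the parameter set.

Theorem 36 gives the rate. If $\liminf\lambda_n>1$ and $\mathbb EV^{1+d}<\infty$, then $\theta$ and $\beta$ are estimated with error at most $n^{-d/(2d+1)+o(1)}$, uniformly over moment classes. For gamma, lognormal and finitely supported frailties this is $n^{-1/2+o(1)}$.

Both results come from an expansion of the profile criterion, Theorem 33. Let $K_n(\theta)$ be the number of mass points needed at scale $\theta$ to match the true density within Hellinger distance $n^{-1/2}$. At each scale compatible with the data, the maximum of (2) exceeds the true log likelihood by

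$$(1-\lambda_n)K_n(\theta)+o_p\big((1+\lambda_n)\log^2n\big).\tag{3}$$

Each necessary mass point therefore earns one unit of log likelihood and costs $\lambda_n$ units. No smoothness of the frailty distribution is needed for this. Ishwaran's change of scale then shows that understating $\theta$ increases $K_n(\theta)$. The increase becomes of order $\log^2 n$ once the error exceeds $n^{-d/(2d+1)}$ by a power of $n$.

The factor one half recalls the minimal penalty of Birgé and Massart (2007) in Gaussian model selection. For $\lambda_n=0$, the results closest to (3) that we know are those of Zhang and Volgushev (2025, 2026), who show that the nonparametric likelihood ratio diverges when the mixing distribution has infinite support. Ma, Wu and Yang (2024) bound the analogue of $K_n$ for Gaussian mixtures. Our use of Blaschke products, geometrically spaced zeros and rational quadrature comes from rational approximation; see Newman (1964), Gonchar and López Lagomasino (1978) and Braess (1986).

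We do not treat censoring, the borderline case $\lambda_n\to1$, or limit distributions, and we do not claim that our $n^{o(1)}$ factor is the best possible.

Section 2 defines the estimator. Section 3 counts mass points, and Section 4 converts the count into likelihood. The threshold is established in Section 5 and the rates in Section 6.

Throughout, $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and

$$L=\log n,\qquad \kappa=L^{1/3},\qquad Q=e^{\kappa},\qquad R=L^{5/3}\log L.$$

Inequalities are asserted for large $n$. We often use that $Q$ exceeds every fixed power of $L$, while every fixed power of $Q$ is $n^{o(1)}$.

## 2. The estimator and the identified set

We observe $n$ independent copies of $(T,Z)$ from (1), with true values $\theta_0,\beta_0$ and frailty distribution $G_0$. Write $\gamma=\theta\beta$.

**Condition 4.**

1. $Z\in\mathbb R^k$ is bounded and has a nonsingular covariance matrix. The case $k=0$ is allowed.
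2. $(\theta_0,\gamma_0)\in\Theta\times\Gamma$, where $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$ and $\Gamma\subset\mathbb R^k$ is compact.
3. $\int(v^s+v^{-s})\,dG_0\le M$ for some $s>0$ and $M<\infty$.
4. $0\le\lambda_n\le Q$.

Unless stated otherwise, constants depend only on $\Theta,\Gamma,s,M$ and the law of $Z$.

For a finite measure $F$ on $(0,\infty)$, let $|F|\le\infty$ be the number of its support points, and put

$$q_F(t)=\int ve^{-vt}\,dF(v),\qquad f_{\theta,F}(x)=\theta^{-1}e^{x/\theta}q_F(e^{x/\theta}).\tag{5}$$

We call $f_{\theta,F}$ a *mixture at scale* $\theta$. The errors $\varepsilon_i=\log T_i-\gamma_0'Z_i$ have density $f_0=f_{\theta_0,G_0}$, and $\mathbb Ee^{c|\varepsilon|}\le C$. Put

$$\ell_n(\theta,\gamma,F)=\sum_i\log f_{\theta,F}(\log T_i-\gamma'Z_i),\qquad \ell_n^0=\sum_i\log f_0(\varepsilon_i).$$

**Definition 6.** The estimator $(\hat\theta,\hat\gamma,\hat F)$ is any maximizer of $\ell_n(\theta,\gamma,F)-\lambda_n|F|$ over $\Theta\times\Gamma$ and all finitely supported probabilities $F$. We set $\hat\beta=\hat\gamma/\hat\theta$. The number $K_n(\theta)$ is the least $|F|$ among probabilities with $nH^2(f_{\theta,F},f_0)\le1$.

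A maximizer exists, since $n+1$ points in a compact interval determined by the data suffice. The estimator does not involve $s$ or $M$.

Let $0<\alpha<1$. Ishwaran [(1996a), equation (11)] proved that $\log W$ has the same law as $\alpha\log W-D_\alpha$, where

$$D_\alpha=\gamma_E(1-\alpha)+\sum_{j\ge1}\frac{\sigma_jW_j-1+\alpha}{j}.\tag{7}$$

Here $\gamma_E$ is Euler's constant, the $\sigma_j$ are Bernoulli$(1-\alpha)$, the $W_j$ are standard exponential, and all variables are independent.

**Lemma 8.**

(a) *If $V\sim G$ is independent of $D_\alpha$, and $\tilde G$ is the law of $\tilde V$ defined by $\alpha\log\tilde V=\log V+D_\alpha$, then $f_{\theta,G}=f_{\alpha\theta,\tilde G}$.*

(b) *$\mathbb P(|D_\alpha|\le3)\ge1/3$, and the density of $D_\alpha$ is at least $(1-\alpha)e^{-y}/10$ for $y\ge2$.*

(c) *The scales in $\Theta$ at which $f_0$ is a mixture form an interval $[\theta_-,\theta^*]$. If $\theta_j\in\Theta$ and $H(f_{\theta_j,F_j},f_0)\to0$ for probabilities $F_j$, then $\limsup\theta_j\le\theta^*$.*

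(d) *$\theta^*=\theta_0$ if $G_0$ has a finite mean, or if $G_0$ is not equivalent to Lebesgue measure on $(0,\infty)$.*

*Proof.* Part (a) is immediate.

For (b), write $D_\alpha=\sigma_1W_1+D'$. Then $\mathbb ED'^2\le(1-\gamma_E)^2+\sum_{j\ge2}j^{-2}<1$, so $\mathbb P(|D'|\le2)\ge3/4$. Both claims follow by conditioning on $D'$.

In (c), the variables $\theta_j(\log W-\log V_j)$ with $V_j\sim F_j$ are tight, and hence so are the $\log V_j$. Thus $f_0$ is a mixture at every limit point of $\theta_j$. Together with (a), this proves (c).

Finally, $S=\exp(D_\alpha/\alpha)$ satisfies $\mathbb Ee^{-uS}=\mathbb P(W^{1/\alpha}>u)=e^{-u^\alpha}$. So $S$ is positive stable, with infinite mean and a positive density on $(0,\infty)$. If $\theta^*>\theta_0$, then (a) and the uniqueness of Laplace transforms show that the true frailty has such an $S$ as an independent factor. This proves (d). □

## 3. Counting mass points

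This section is deterministic. Fix $\theta\in\Theta$ and a probability $G$. Write $f=f_{\theta,G}$, $p=q_G$, and

$$N(t)=1+ntp(t)=1+n\theta f(\theta\log t).$$

The function $N$ is a local sample size. Since $|y(1-y)|e^{-y}\le3Lye^{-y}+1/n$ for $y>0$,

$$|tN'(t)|\le3LN(t).\tag{9}$$

**Blocks.** Fix $C_1\ge\theta_+$ so large that $\mathbb P(|\log T-\gamma'Z|>C_1L/2)\le n^{-3k-5}$ for all $\gamma\in\Gamma$. Let $\Phi(x)=2x/\theta_--\log(1+nf(x))$. From $f'\le f/\theta_-$ and (9),

$$1/\theta_-\le\Phi'\le CL,\qquad |(\log(1+nf))'|\le\Phi'.$$

Cut $[-C_1L,C_1L]$ into intervals $[x',x'']$ over each of which $\Phi$ increases by between $\kappa/4$ and $\kappa/2$. The cut points depend on $f$ but not on $\theta$. The map $t=e^{x/\theta}$ turns these intervals into $O(L/\kappa)$ *blocks* $I=[t',t'']$, which fill an interval $[t_-,t_+]$. A common endpoint is assigned to one block only. Each block satisfies

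$$1+1/Q\le t''/t'\le Q,\qquad \max_IN\le Q\min_IN.\tag{10}$$

Errors of $O(L\log L)$ per block add up to $O(R)$.

Put $N_I=N(t')$ and $\tau_I=\sqrt{N_I}/n$. Call $I$ *dense* if $N_I\ge Q^{30}$ and *sparse* otherwise. On the frailty axis, each cut point $t$ has a *margin* $[L^{-6}/t,L^6/t]$. The *core* of $I$ is

$$J_I=[L^6/t'',\,L^{-6}/t'],$$

taken to be empty unless it has positive length. Distinct cores are disjoint.

A function $r$ is *$\eta$-small* if $nt|r(t)|\le\eta\sqrt{N(t)}$ on $[t_-,t_+]$. Because $\sqrt{N(t)}/t$ decreases, this inequality holds at any $t\le t''$ where $|r(t)|\le\eta Q^{-2}\tau_I/t'$.

**Blaschke products.** By a *product of degree $m$* we mean

$$B(v)=\prod_{j=1}^m\frac{v-w_j}{v+w_j},\qquad w_j>0.$$

It satisfies $|B|\le1$ on the right half-plane, with equality on the imaginary axis. Define

$$m_I=\min\Big\{\deg B:\int_{J_I}B^2\,dG\le\tau_I\Big\},\qquad m_*=\sum_Im_I.\tag{11}$$

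We shall see that, up to $O(R)$, $m_*$ is the number of mass points needed and $2m_*$ is the number of directions in which $p$ can be perturbed.

**Lemma 12.** *Let $w\le2\kappa$ and $0\le z\le CL$. For any interval of logarithmic length $w$ there is a product of degree at most $wz/\pi^2+O(L\log L)$ with $B^2\le e^{-z}$ on that interval.*

*Proof.* Space the $\log w_j$ at distance $h$, where $1/h=z/\pi^2+C_2\log L$, over the interval extended by $1+\log L$ on each side. The function $g(u)=\log\coth^2(u/2)$ decreases on $(0,\infty)$ and has integral $\pi^2/2$ there. On the original interval,

$$-\log B^2\ge\frac2h\int_h^{\log L}g\ge\frac{\pi^2}h-C\log\frac1h-\frac C{Lh}.$$

This is at least $z$ if $C_2$ is large. Counting the zeros finishes the proof. □

Call a product *cheap* if its degree is $O(L\log L)$. For any fixed $c$, a cheap product can be made smaller than $Q^{-c}$ on an interval of logarithmic length $2\kappa$, or smaller than $n^{-c}$ on one of logarithmic length $O(\log L)$. In particular,

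$$\int_{J_I}B^2\,dG\le Q^c\tau_I\quad\Longrightarrow\quad m_I\le\deg B+O(L\log L).\tag{13}$$

Also $G(J_I)\le eQ\,t'p(t')\le eQN_I/n$, so

$$m_I\le\frac{x''-x'}{2\pi^2\theta}\log N_I+O(L\log L).\tag{14}$$

Hence $m_I=O(\kappa L)$ and $m_*=O(L^2)$, and the sparse blocks contribute $O(R)$ to $m_*$.

Let $\mathbb H$ be the Hardy space of the right half-plane, with squared norm $(2\pi)^{-1}\int|\psi(iy)|^2dy$. By the Paley–Wiener theorem, the Laplace transform is an isometry from $L^2(0,\infty)$ onto $\mathbb H$. In particular $|\psi(v)|\le\|\psi\|_{\mathbb H}/\sqrt{2\operatorname{Re}v}$.

**Lemma 15.** *Let $F$ be a finite measure on $[a,b]\subset(0,\infty)$, let $B$ have degree $m$, and put $\epsilon=4b\sqrt{b/a}\int B^2dF$.*

(a) *$q_F$ is uniformly within $\epsilon$ of a linear space of dimension at most $2m$ that depends only on $B$.*

(b) *There is a measure $F'$ on $[a,b]$ with $|F'|\le m+1$, with mass at most four times that of $F$, and with $\sup|q_F-q_{F'}|\le\epsilon$.*

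*Proof.* Put $d\mu=(v+b)^2dF$ and $\psi_t(v)=ve^{-vt}/(v+b)^2$, so that $\|\psi_t\|_{\mathbb H}^2\le1/(2b)$. Write $\psi_t/B^2=\rho_t+\phi_t$, where $\rho_t$ is the sum of the principal parts at the zeros of $B$. Then $\phi_t\in\mathbb H$, and $\phi_t$ is orthogonal to $\rho_t$ on the imaginary axis. Thus $|\phi_t|\le1/(2\sqrt{ab})$ on $[a,b]$, and

$$\Big|q_F(t)-\int B^2\rho_t\,d\mu\Big|\le\frac1{2\sqrt{ab}}\int B^2d\mu\le\frac\epsilon2.$$

The coefficients of $\rho_t$ are combinations of the functions $t^le^{-wt}$, where $w$ is a zero of $B$ and $l$ is less than twice its multiplicity. This proves (a).

Apply Gaussian quadrature to $d\mu/\prod(v+w_j)^2$. It gives a positive measure $\mu'$ on at most $m+1$ points of $[a,b]$ that agrees with $\mu$ on the functions $v^l/\prod(v+w_j)^2$, $l\le2m$. Their span contains $1$, $B^2$ and $B^2\rho_t$. Take $dF'=(v+b)^{-2}d\mu'$. □

Call a probability $F$ *close* if $nH^2(q_F,p)\le Q^2$.

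**Lemma 16.** *Let $F$ be close.*

(a) *$ntq_F(t)\le Q^3N(t)$ for all $t>0$.*

(b) *For any $0<t'\le t''\le Qt'$ and any product $B$,*

$$\Big|\int B^2\chi\,d(F-G)\Big|\le\frac{Q^4\sqrt{N(t')}}n,\qquad\text{where }\ \chi(v)=\frac{vt''}{1+vt''}\exp\Big(-vt'-\frac1{vt''}\Big).$$

*Proof.* On $[t(1-1/L),t]$ we have $q_F\ge q_F(t)$ and, by (9), $p\le CN(t)/(nt)$. The Hellinger bound gives $ntq_F(t)\le CN(t)+2LQ^2$, which proves (a).

The function $e^{vt'}B(v)^2\chi(v)/v$ lies in $\mathbb H$ and has squared norm $t''/2$. So $B^2\chi/v$ is the Laplace transform of a function $\zeta$ that vanishes on $(0,t')$ and has $\int\zeta^2=t''/2$. By Fubini's theorem and the Cauchy–Schwarz inequality, the left side of (b) equals

$$\Big|\int\zeta\,(q_F-p)\Big|\le H(q_F,p)\sqrt{t''/2}\,\big(\sqrt{q_F(t')}+\sqrt{p(t')}\big).$$

Now use (a). □

**Lemma 17.**

(a) *Every close $F$ has $|F|\ge m_*-O(R)$.*

(b) *There is a linear space $\mathcal E$ of bounded functions on $[t_-,t_+]$, of dimension at most $2m_*+O(R)$, such that for every close $F$ the density $q_F$ differs from a member of $\mathcal E$ by a $Q^{-7}$-small function.*

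*Proof.* Fix a block and take $\chi$ from Lemma 16. Choose a cheap $B_I$ with $B_I^2\le1/n$ on the two adjacent margins. Then $B_I^2\chi\le1/n$ off the core, while $\chi\ge1/2$ on the core. For every product $B$, Lemma 16(b) gives

$$\tfrac12\int_{J_I}(BB_I)^2dF\le\int_{J_I}B^2dG+2Q^4\tau_I,\tag{18}$$

and also the inequality with $F$ and $G$ interchanged.

In the interchanged inequality, let $B$ vanish at the support points of $F$ in $J_I$, if there are finitely many. By (13) there are at least $m_I-O(L\log L)$ such points. Summing over blocks proves (a).

For (b), apply (18) to a product that attains $m_I$, and multiply by further cheap products. We obtain a product $B$ of degree $m_I+O(L\log L)$ such that, for every close $F$,

$$\int_{[L^{-6}/t'',\,L^6/t']}B^2dF\le Q^{-11}\tau_I.$$

By Lemma 15(a), the contribution of this interval to $q_F$ lies within $Q^{-10}\tau_I/t'$ of a fixed space of dimension $2\deg B$. For $t\in I$, the larger values of $v$ contribute at most $L^6e^{-L^6}$ to $tq_F(t)$. For the smaller values, replace $e^{-vt}$ by its Taylor polynomial of degree $\lceil L\rceil$; the error in $tq_F(t)$ is at most $L^{-6L}$. Take the direct sum over blocks of the resulting spaces. □

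The converse is the main difficulty. We need almost $2m_I$ directions of perturbation, each available with both signs, although the mixing measure must remain positive and $G$ is arbitrary. Write $G_I$ for the restriction of $G$ to $J_I$.

**Lemma 19.** *For each block there is a linear space $\mathcal X_I$ of continuous functions on $I$, with*

$$2m_I-O(L\log L)\le\dim\mathcal X_I\le2m_I,$$

*that has the following property. If $\varphi\in\mathcal X_I$ and $n\int_I\varphi^2/p\le Q^2$, then there is a measure $F_I$ on $[1/t'',1/t']$, of mass at most $8Q$ and with $|F_I|\le m_I+O(L\log L)$, such that $q_{F_I}-q_{G_I}-\varphi1_I$ is $Q^{-40}$-small.*

*Proof.* If the core is empty, take $\mathcal X_I=\{0\}$ and $F_I=0$. Otherwise rescale so that $t'=1$. Write $J_I=[a,b]$, so that $a\ge1/Q$ and $b=L^{-6}$. Put $\tau=\tau_I$ and $d\mu=v\,dG_I$.

Let $\mathcal A$ be the real vector space of functions that are analytic in the right half-plane, continuous on its closure including $\infty$, and real on the real axis. Give it the supremum norm, and put

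$$\Psi=\Big\{\psi\in\mathcal A:\ \|\psi\|\le1,\ \ \psi\ge0\text{ on }[0,\infty],\ \int\psi\,d\mu\le Q^2\tau\Big\}.$$

We first show that all members of $\Psi$ are nearly divisible by the square of one product. The lemma will then follow by duality.

*Step 1: an envelope.* Taylor expansion at $b$ approximates each $\psi\in\Psi$ within $1/n$ on $[a,b]$ by a polynomial of degree less than $\lfloor Q^2\rfloor$. Let $\mu_1$ be $\mu$ plus $\tau$ times the uniform probability on $[a,b]$. The approximating polynomials have $L^1(\mu_1)$ norm at most $2Q^2\tau$.

By Auerbach's lemma, this normed space of polynomials has a basis $(e_l)$ of unit vectors whose coordinate functionals have norm one. Put $\psi^*=1/n+2Q^2\tau\sum_l|e_l|$. This function is positive and continuous, it dominates every member of $\Psi$ on $[a,b]$, and $\int\psi^*d\mu\le Q^5\tau$.

*Step 2: weighted Fekete points.* Over $0\le m\le m_I$ and $w_1,\dots,w_m\in[a,b]$, maximize

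$$\prod_{i<j}\Big(\frac{w_i-w_j}{w_i+w_j}\Big)^2\ \prod_j\frac{Q^{-92}}{\psi^*(w_j)}.$$

The empty configuration has value one, so the maximizing points are distinct. Let $B$ be the product with these zeros, and let $B_j$ be $B$ without its $j$th factor. Deleting a point cannot increase the value, so

$$\psi^*(w_j)\le Q^{-92}B_j(w_j)^2.\tag{20}$$

If $m<m_I$, adding a point cannot increase it either, so $B^2\le Q^{92}\psi^*$ on $[a,b]$. Then $\int B^2dG_I\le Q^{98}\tau$. In either case, (13) gives $m\ge m_I-O(L\log L)$.

*Step 3: near divisibility.* For $\psi\in\Psi$ write $\psi/B^2=\rho+\psi_1$, where $\rho$ is the sum of the principal parts and $\psi_1\in\mathcal A$. By (20), the coefficient $a_j$ of $(v-w_j)^{-2}$ in $\rho$ satisfies

$$0\le a_j=4w_j^2\psi(w_j)/B_j(w_j)^2\le4w_j^2Q^{-92}.$$

Let $S$ be the supremum of $|\rho|$ on the imaginary axis. The maximum principle gives $|\psi_1|\le1+S$ on the right half-plane and $|\rho|\le S$ on the left half-plane. Since $\psi\ge0$ on the positive axis, $1+S+\rho$ is nonnegative on the whole real line. Factoring its numerator, which is a nonnegative polynomial, gives

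$$1+S+\rho(v)=\Big(\sqrt{1+S}+\sum_j\frac{c_j}{v-w_j}\Big)\Big(\sqrt{1+S}+\sum_j\frac{\bar c_j}{v-w_j}\Big),\qquad |c_j|^2=a_j.$$

On the imaginary axis each sum is bounded by $\sigma=2mQ^{-46}$. Hence $S\le2\sigma\sqrt{1+S}+\sigma^2$, which forces $S\le3\sigma\le Q^{-45}$. Therefore

$$\|\psi-B^2\psi_1\|\le Q^{-45}.$$

*Step 4: the space $\mathcal X_I$.* With $\varphi(t)=\sum_j(u_j-u_j't)e^{-w_jt}$, $t\geq 0$, associate the functional

$$\varphi[\psi]=\sum_j\{u_j\psi(w_j)+u_j'\psi'(w_j)\}.$$

It annihilates $B^2\mathcal A$, and $\varphi[e^{-vt}]=\varphi(t)$.

Let $X(v)=\sum_j\{u_j/(v-w_j)+u_j'/(v-w_j)^2\}$. On the imaginary axis $X(v)=-\int_0^\infty\varphi(t)e^{vt}dt$. So $XB^2\in\mathbb H$, and its norm is the $L^2(0,\infty)$ norm $\|\varphi\|_2$.

Let $\mathcal C$ be the boundary of $\{\operatorname{Re}v\ge a/L^2,\ |v|\le L^{-4}\}$. On $\mathcal C$ each factor of $B$ has modulus at least $1-2/L^2$. Since $m=O(\kappa L)$, we have $|B|^2\ge1/2$ there. The formula $\varphi[\psi]=(2\pi i)^{-1}\oint_{\mathcal C}X\psi$ now yields

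$$|\varphi[\psi]|\le\sqrt Q\,\|\varphi\|_2\sup_{\mathcal C}|\psi|\tag{21}$$

for every $\psi$ analytic in the half-plane. In particular,

$$|\varphi^{(l)}(t)|\le\sqrt Q\,\|\varphi\|_2\,L^{-4l}\exp(-L^4t/t'').$$

Impose the conditions $\varphi^{(l)}(0)=0$ for $l<\lceil L\rceil$. Then $|\varphi|\le\sqrt Q\|\varphi\|_2L^{-4L}$ on $[0,1]$. Together with the decay beyond $t''$, this gives $\|\varphi\|_2^2\le2\int_I\varphi^2$. The restrictions to $I$ therefore form a space $\mathcal X_I$ of dimension between $2m-\lceil L\rceil$ and $2m$.

For $\varphi$ as in the lemma, $\|\varphi\|_2^2\le2Q^2p(1)/n\le2Q^2\tau^2$. So the factor $\sqrt Q\|\varphi\|_2$ in (21) is at most $Q^2\tau$.

*Step 5: a positive measure.* Put $\epsilon=Q^{-43}\tau$ and $\mathcal T(\psi)=\int\psi\,d\mu+\varphi[\psi]$. We claim that $\mathcal T(\psi)\ge-\epsilon\|\psi\|$ whenever $\psi\in\mathcal A$ is nonnegative on $[0,\infty]$. Take $\|\psi\|=1$. If $\psi\notin\Psi$, then $\mathcal T(\psi)\ge0$ by (21). If $\psi\in\Psi$, then $|\varphi[\psi]|=|\varphi[\psi-B^2\psi_1]|\le\epsilon$ by Step 3. This proves the claim.

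Consequently

$$g\mapsto\inf\{\mathcal T(\psi)+\epsilon\|\psi\|:\ \psi\in\mathcal A,\ \psi\ge g\text{ on }[0,\infty]\}$$

is a finite sublinear functional on $C[0,\infty]$, and it is nonpositive when $g\le0$. By the Hahn–Banach and Riesz theorems it dominates integration against a positive measure $\nu$ on $[0,\infty]$. Thus

$$\Big|\int\psi\,d\nu-\mathcal T(\psi)\Big|\le\epsilon\|\psi\|,\qquad\psi\in\mathcal A.\tag{22}$$

Taking $\psi=(1+vt/l)^{-l}$ and letting $l\to\infty$ gives

$$\Big|\int e^{-vt}d\nu-q_{G_I}(t)-\varphi(t)\Big|\le\epsilon\qquad\text{for all }t>0.$$

*Step 6: trimming and quadrature.* Put $a_1=L^2/t''$. At $t=1/a_1$ we have $q_{G_I}+|\varphi|\le\epsilon$, so $\nu[0,a_1]\le2e\epsilon$. Applying (21) and (22) to $\psi=(v/(v+L^{-2}))^{\lceil L\rceil}$ gives $\nu[1,\infty]\le4\epsilon$. Applying them to $\psi=1$ shows that $\nu$ has mass at most 2.

Let $dF=v^{-1}1_{(a_1,1)}\,d\nu$. Its mass is at most $2Q$, and $|q_F-q_{G_I}-\varphi|\le C\epsilon$. If $B_0$ attains $m_I$, then (22) gives $\int B_0^2dF\le Q^4\tau$. Multiply $B_0$ by a cheap product and apply Lemma 15(b). This gives a measure $F_I$ on $[a_1,1]$ with the required mass and number of points, and with $|q_{F_I}-q_F|\le\epsilon$.

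Since $|\varphi|\le\epsilon$ on $[0,1]$, we have $|q_{F_I}-q_{G_I}-\varphi1_I|\le Q^{-42}\tau$ for $t<t''$. For $t\ge t''$, both $tq_{F_I}(t)$ and $tq_{G_I}(t)$ are at most $8QL^2e^{-L^2}$, and so is $t|\varphi(t)|$. The difference is therefore $Q^{-40}$-small. □

To assemble the blocks we need the tail condition

$$\int_{|x|>C_1L/2}f\le n^{-3k-5},\tag{23}$$

which $f_0$ satisfies.

**Lemma 24.** *Assume (23). For each dense block let $\varphi_I$ be as in Lemma 19. There is a measure $F$ of mass at most $n$, with $|F|\le m_*+O(R)$, such that*

$$r=q_F-p-\sum_{I\text{ dense}}\varphi_I1_I$$

*is $Q^{-19}$-small and is nonnegative on the sparse blocks, and such that $n\int_{[t_-,t_+]^c}q_F\le Q^{-18}$. In particular, if $f=f_0$, then $K_n(\theta)=m_*+O(R)$.*

*Proof.* Discard the mass of $G$ outside $[1/t_+,1/t_-]$, which is $O(n^{-5})$ by (23). Replace each $G_I$ by $F_I$, taking $\varphi_I=0$ on sparse blocks. The rest of $G$ splits into $O(L/\kappa)$ pieces, each carried by a margin. Apply Lemma 15(b) to each piece, with a cheap product that is smaller there than a sufficiently high power of $1/n$. The total error so far is $Q^{-39}$-small.

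Now add mass $Q^{-20}/n$ at each point $e^j\in[1/t_+,1/t_-]$, $j\in\mathbb Z$. This uses $O(L)$ points and adds between $cQ^{-20}$ and $CQ^{-20}$ to $ntq_F(t)$ on $[t_-,t_+]$. On sparse blocks $N\le Q^{31}$, so the addition dominates the previous error. This proves the claims about $r$.

By (23) and the monotonicity of $p$, we have $ntp(t)=O(n^{-4})$ at $t=t_\pm$. So the two end blocks are sparse. Since $F$ is carried by $[1/t_+,1/t_-]$,

$$n\int_{[t_-,t_+]^c}q_F\le e\,nt_-q_F(t_-)+nt_+q_F(t_+)\le Q^{-18}.$$

Finally take all $\varphi_I=0$. On $[t_-,t_+]$,

$$n(\sqrt{q_F}-\sqrt p)^2\le n\min(|r|,r^2/p)\le2Q^{-19}/t.$$

Thus $nH^2(q_F,p)=o(1)$. Normalizing $F$ at most doubles the Hellinger distance, so $K_n(\theta)\le m_*+O(R)$ when $f=f_0$. Lemma 17(a) gives the reverse inequality. □

## 4. The likelihood ratio

We say that an event holds *with high probability* if its complement has probability $O(n^{-3k-4})$. We begin with a bracketing bound; compare Gao, Li and Wellner (2010).

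**Lemma 25.** *Let $I=[t',t'']\subset(0,\infty)$ be any interval, and let $y\ge1$. There are at most $\exp(Cy^3)$ nonnegative functions $\bar q$ such that every $q_F$ with $n|I|q_F(t')\le e^y$ satisfies $q_F\le\bar q$ on $I$ and $n\int_I(\bar q-q_F)\le1$ for one of them.*

*Proof.* The function $u\mapsto n|I|q_F(t'+|I|u)$ is analytic and bounded by $e^y$ on the right half-plane. On an initial interval of length at most $e^{-y}/2$, bound it by $e^y$. Cover the rest of $[0,1]$ by $O(y)$ intervals $[2^{-j-1},2^{-j}]$. On each, the $l$th term of the Taylor series about the midpoint is at most $3^{-l}e^y$. So $O(y)$ coefficients, each rounded to one of $e^{O(y)}$ values, give uniform accuracy $1/4$. Add $1/4$ to the approximation. □

**Lemma 26.** *In the setting of Section 3, assume (23), and let $U_1,\dots,U_n$ be a sample from $p$. Let $\mathcal E$ be any nonrandom linear space of bounded functions on $[t_-,t_+]$ with dimension $O(L^2)$. With high probability the following hold.*

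(a) *If $F$ is close and $q_F$ differs from a member of $\mathcal E$ by a $Q^{-4}$-small function, then*

$$\sum_i\log(q_F/p)(U_i)\le\tfrac12\dim\mathcal E+CR.$$

(b) *Some probability $F$ with $|F|\le m_*+CR$ has*

$$\sum_i\log(q_F/p)(U_i)\ge m_*-CR.$$

*Proof.* We may assume that all observations lie in $[t_-,t_+]$. For a set $A$ and a finite measure $F$, put

$$\Lambda_A(F)=\sum_{U_i\in A}\log(q_F/p)(U_i)-n\int_A(q_F-p).$$

This is additive in $A$. For $A=(0,\infty)$ it is the log likelihood ratio when $F$ is a probability, and normalizing a general $F$ does not decrease it.

*A quadratic expansion.* Let $\mathcal D$ be the union of the dense blocks. Use the inner product $\langle g,h\rangle=n\int ghp$ and its norm $\|\cdot\|$. An $\eta$-small function $r$ satisfies $\|r1_{\mathcal D}/p\|\le Q\eta$.

Let $\mathcal H$ consist of the functions $h$ that vanish off $\mathcal D$ and for which $hp$ is a polynomial of degree less than $\lfloor Q^2\rfloor$ on each dense block. Then $\dim\mathcal H\le Q^3$. By the Legendre expansion, the supremum of such a polynomial on $I$ is at most $Q^2|I|^{-1/2}$ times its $L^2(I)$ norm. On a dense block, (10) gives $p(t'')\ge p(t')/(2Q^2)$ and $n|I|p(t')\ge N_I/(2Q)$. Hence

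$$\|h\|_\infty\le Q^{-10}\|h\|,\qquad h\in\mathcal H.\tag{27}$$

If $F$ has mass at most $n$, then $g_F=(q_F/p-1)1_{\mathcal D}$ is uniformly within $n^{-3}$ of $\mathcal H$. To see this on a block, discard $v>L^3/t'$ in both $q_F$ and $p$, and expand $e^{-vt}$ in powers of $vt\le L^3Q$.

Define $\xi\in\mathcal H$ by $\langle\xi,h\rangle=\sum_ih(U_i)-n\int hp$ for $h\in\mathcal H$. Let $E$ be a nonrandom finite-dimensional subspace of $L^2(p)$ with orthonormal basis $(e_l)$. Write $\Pi$ for orthogonal projection, and put $d_E=\sum_l\|\Pi_{\mathcal H}e_l\|^2$. Then $d_E\le\min(\dim E,Q^3)$. A variance calculation and Bessel's inequality give

$$d_E-1\le\mathbb E\|\Pi_E\xi\|^2\le d_E.$$

We use Talagrand's inequality in the form of Klein and Rio (2005). If $S$ is the supremum of a countable family of sums of independent centered terms, with terms bounded by $u$ and each sum of variance at most 1, then

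$$\mathbb P(|S-\mathbb ES|\ge y)\le2\exp\{-cy^2/(1+u\,\mathbb ES+uy)\}.$$

By (27) this applies to $S=\|\Pi_E\xi\|$ with $u=2Q^{-10}$, and $u\,\mathbb ES\le1$. It follows that $\operatorname{Var}S\le C$ and that, with high probability,

$$\big|\,\|\Pi_E\xi\|-\sqrt{d_E}\,\big|\le C\sqrt L.\tag{28}$$

In particular $\|\xi\|\le Q^2$.

By (27) and Bernstein's inequality, with high probability every entry of the empirical Gram matrix of an orthonormal basis of $\mathcal H$ is within $Q^{-9}$ of its mean. Then $|\sum_ih(U_i)^2-\|h\|^2|\le Q^{-6}\|h\|^2$ on $\mathcal H$. Expanding the logarithm gives

$$\Lambda_{\mathcal D}(F)=\langle\xi,g_F\rangle-\tfrac12\|g_F\|^2+O(1),\tag{29}$$

uniformly over $F$ of mass at most $n$ with $\|g_F\|\le4Q$.

*Proof of* (a). A close $F$ has $\|g_F\|^2\le4Q^2(1+\|g_F\|_\infty)$. Also $\|g_F\|_\infty\le1+Q^{-10}\|g_F\|$, so $\|g_F\|\le4Q$. Let $E$ be spanned by $1_{\mathcal D}$ and the functions $\varphi1_{\mathcal D}/p$, $\varphi\in\mathcal E$. Then $g_F$ is within $Q^{-3}$ of $E$. By (28) and (29),

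$$\Lambda_{\mathcal D}(F)\le\tfrac12\|\Pi_E\xi\|^2+O(1)\le\tfrac12\dim\mathcal E+O(L^{3/2}).$$

On a sparse block, Lemma 16(a) allows us to use Lemma 25 with $y=34\kappa$. This gives $e^{O(L)}$ brackets. Each satisfies

$$\mathbb E\exp\Big\{\sum_{U_i\in I}\log(\bar q/p)(U_i)-n\int_I(\bar q-p)\Big\}\le1.$$

By Markov's inequality, with high probability $\Lambda_I(F)\le CL$ for all sparse $I$ and all close $F$. The complement of $[t_-,t_+]$ contributes at most 1. Summing proves (a).

*Proof of* (b). Now let $E$ be the direct sum over dense blocks of the spaces $\{\varphi1_I/p:\varphi\in\mathcal X_I\}$. By (14) and Lemma 19, $\dim E=2m_*+O(R)$. By Lemma 24, every $h\in E$ with $\|h\|\le Q$ is within $Q^{-18}$ of some $g_F$, and hence within $Q^{-17}$ of $\mathcal H$. Thus $d_E=2m_*+O(R)$.

Apply Lemma 24 to $h=\Pi_E\xi$, whose norm is $O(L)$ by (28). The resulting $F$ satisfies

$$\Lambda_{\mathcal D}(F)=\tfrac12\|\Pi_E\xi\|^2+O(1)\ge m_*-CR.$$

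On sparse blocks $q_F\ge p$, and their total contribution is at least $-n\int_{\rm sparse}r\ge-1$. The complement of $[t_-,t_+]$ also contributes at least $-1$. Normalize $F$. □

We now return to model (1). Fix $\theta_1\in[\theta_-,\theta^*]$. Choose a product grid in $\Theta\times\Gamma$ with mesh $n^{-3}$ and $O(n^{3k+3})$ points, whose scales include $\theta_1$ and $\theta^*$.

**Lemma 30.** *Under Condition 4, the following hold with probability $1-O(1/n)$.*

(a) *Some probability $F$ has $|F|\le K_n(\theta_1)+CR$ and $\ell_n(\theta_1,\gamma_0,F)\ge\ell_n^0+K_n(\theta_1)-CR$.*

(b) *Let $F$ be any probability and $(\check\theta,\check\gamma)$ any point of $\Theta\times\Gamma$ with $\ell_n(\check\theta,\check\gamma,F)\ge\ell_n^0-QL^3$. Let $(\theta,\gamma)$ be a nearest grid point. Then $|\gamma-\gamma_0|\le Q/\sqrt n$, $nH^2(f_{\theta,F},f_0)\le Q^{3/2}$, and*

$$\ell_n(\check\theta,\check\gamma,F)\le\ell_n^0+\min\{|F|,\,K_n(\theta\wedge\theta^*)\}+CR.$$

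*If $\theta\le\theta^*$, then also $|F|\ge K_n(\theta)-CR$.*

*Proof.* Part (a) follows from Lemmas 24 and 26(b). We prove (b) in three steps.

*Rounding.* We may assume that $\max_i|\log T_i|\le CL$. Since $\mathbb Ef_0(\varepsilon)^{-1/2}=\int\sqrt{f_0}\le C$, we may also assume that $\ell_n^0\ge-Cn$.

Put $\phi(u)=uq_F(u)\le1/e$. The function $q_F$ is decreasing and log-convex, and $q_F(u/2)\le1/u$. It follows that

$$\log\phi(u')\ge(1+2\eta)\log\phi(u)-2\eta\qquad\text{if }|u'/u-1|\le\eta\le\tfrac12.$$

Apply this with $\eta=CL/n^3$. Moving to the grid point lowers the log likelihood by at most 1.

*Hellinger distance.* This step is the usual bracketing argument; see Wong and Shen (1995). Fix a grid point and put $\Delta=\gamma-\gamma_0$. With high probability the variables $U_i=\exp\{(\varepsilon_i-\Delta'Z_i)/\theta\}$ lie in $I=[n^{-C},n^C]$. Let $p_Z$ be their conditional density given $Z$.

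Lemma 25 gives $e^{O(L^3)}$ brackets on $I$ that cover all probabilities $F$. Let $\bar q$ be the bracket of $q_F$, and extend it by $q_F$ off $I$. Then $\int\bar q\le1+1/n$ and $H^2(\bar q,q_F)\le1/n$, so

$$\mathbb E\int_I\sqrt{\bar q\,p_Z}\le1+\frac1n-\frac{h^2}4,\qquad\text{where } h^2=\mathbb EH^2\big(f_{\theta,F},f_0(\cdot+\Delta'Z)\big).$$

Apply Markov's inequality to $\prod_i(\bar q1_I/p_{Z_i})^{1/2}(U_i)$. With high probability, for all $F$,

$$\ell_n(\theta,\gamma,F)-\ell_n^0\le CL^3-nh^2/2.\tag{31}$$

Under the hypothesis of (b), therefore, $nh^2\le CQL^3$.

Let $\tilde Z$ be an independent copy of $Z$. Comparing means by the Cauchy–Schwarz inequality gives

$$|\Delta'(Z-\tilde Z)|\le CH\big(f_0(\cdot+\Delta'Z),f_0(\cdot+\Delta'\tilde Z)\big).$$

The mean square of the right side is at most $Ch^2$, so $|\Delta|\le Ch$.

Let $f_\Delta$ be the density of $\varepsilon-\Delta'Z$. It is a mixture at scale $\theta_-$ and satisfies (23). By convexity, $H(f_{\theta,F},f_\Delta)\le h$. Also $H(f_0(\cdot+u),f_0)\le C|u|$, because this holds for the density of $\theta_0\log W$ and convolution contracts $H$. So $H(f_\Delta,f_0)\le Ch$. Thus $nH^2(f_\Delta,f_0)\le Q^{3/2}$, and $F$ belongs to

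$$\mathcal F_\theta=\{F\text{ a probability}:\ nH^2(f_{\theta,F},f_0)\le Q^{3/2}\}.$$

If $\theta\le\theta^*$, Lemmas 17(a) and 24 give $|F|\ge K_n(\theta)-CR$.

*The likelihood bound.* Fix a grid point for which $\mathcal F_\theta$ is nonempty and $nH^2(f_\Delta,f_0)\le Q^{3/2}$. We do not assume $\theta\le\theta^*$. Choose a nonrandom $G\in\mathcal F_\theta$ and apply Section 3 to $(\theta,G)$. Every member of $\mathcal F_\theta$ is close. By Lemma 17, on $[-C_1L,C_1L]$ every $f_{\theta,F}$ with $F\in\mathcal F_\theta$ lies within

$$CQ^{-7}\sqrt{1+nf_{\theta,G}}\,\big/\,n$$

of one fixed linear space. The dimension of that space is $O(L^2)$, and is at most $2\min_{\mathcal F_\theta}|F|+CR$.

Now apply Section 3 to $f_\Delta$ at scale $\theta_-$. By Lemma 8(a), the densities $f_{\theta,F}$, $F\in\mathcal F_\theta$, are mixtures at that scale, and they are close to $f_\Delta$. Lemma 16(a) gives $1+nf_{\theta,G}\le CQ^3(1+nf_\Delta)$. The remainders above are therefore $Q^{-4}$-small in the new setting. By Lemma 26(a), with high probability,

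$$\sup_{F\in\mathcal F_\theta}\ell_n(\theta,\gamma,F)\le\sum_i\log f_\Delta(\varepsilon_i-\Delta'Z_i)+\min_{\mathcal F_\theta}|F|+CR.$$

The ratio $\prod_if_\Delta(\varepsilon_i-\Delta'Z_i)/f_0(\varepsilon_i)$ has mean one, so with high probability the sum on the right is at most $\ell_n^0+CL$.

Take a union bound over the grid. For $\theta\le\theta^*$ the claim follows because $\min_{\mathcal F_\theta}|F|\le K_n(\theta)$. For $\theta>\theta^*$, use the bound at $(\theta,\gamma)$ and also the bound at $(\theta^*,\gamma)$, after rewriting $f_{\theta,F}$ as a mixture at scale $\theta^*$. □

Since $K_n(\theta_1)=O(L^2)$ and $\lambda_n\le Q$, part (a) shows that the estimator satisfies the hypothesis of (b). So does a maximizer with the scale held at $\theta_1$.

## 5. Identification by penalization

It remains to compare the counts at two scales. Lowering the scale adds the noise $D_\alpha$ to the log frailty. Up to our error terms this never saves mass points, and the exponential tail of $D_\alpha$ can force new ones.

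Let $\theta_-\le\theta<\theta_1\le\theta^*$, and put $\alpha=\theta/\theta_1$ and $\delta=1-\alpha$. Apply Section 3 to $f_0$ at both scales, with the same intervals $[x',x'']$. Plain symbols refer to scale $\theta_1$, and tildes to scale $\theta$.

**Lemma 32.** *For each block,*

$$\tilde m_I\ge\max\Big\{m_I,\ \frac{x''-x'}{2\pi^2\theta}\log_+(\delta^2N_I)\Big\}-O(L\log L).$$

*Proof.* Let $\mathcal Y=\log J_I$, and let $w$ be its length. If $w<1$, both terms in the maximum are $O(L\log L)$ by (14). So assume $w\ge1$.

We have $\mathcal Y\subset\alpha\log\tilde J_I$ and $\tilde\tau_I\le\tau_I$. In the coordinate $y=\alpha\log v$, the square of a product attaining $\tilde m_I$ is

$$\omega(y)=\prod_{j\le\tilde m_I}\tanh^2\frac{y-y_j}{2\alpha}.$$

By Lemma 8(a),

$$\mathbb E\big[\omega(\log V+D_\alpha);\ \log V+D_\alpha\in\mathcal Y\big]\le\tau_I.$$

Let $\mathcal Y'$ be $\mathcal Y$ shortened by 3 at each end. By Lemma 8(b), some $z\in[-3,3]$ satisfies

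$$\mathbb E\big[\omega(\log V+z);\ \log V\in\mathcal Y'\big]\le3\tau_I.$$

Since $\alpha<1$, we have $\omega(\log v+z)\ge B(v)^2$, where $B$ has zeros $e^{y_j-z}$. A cheap product disposes of $\mathcal Y\setminus\mathcal Y'$. Then (13) gives $m_I\le\tilde m_I+O(L\log L)$.

For the second bound we may assume that $I$ is dense and $\delta^2N_I\ge1$, since otherwise it is trivial. By Lemma 8(b), the density of $\log V+D_\alpha$ at $y\in\mathcal Y$ is at least

$$\frac\delta{10}\mathbb E\big[Ve^{-y};\,V\le e^{y-2}\big]\ge\frac\delta{10Q}\mathbb E\big[Vt'';\,Vt''\le L^2\big]\ge\frac\delta{10Q}\big(t''p(t'')-L^2e^{-L^2}\big).$$

This is at least $\varrho=\delta Q^{-3}N_I/n$. Since $\int_{\mathbb R}\log\coth^2(u/2\alpha)\,du=\alpha\pi^2$, Jensen's inequality gives

$$\tau_I\ge\varrho\int_{\mathcal Y}\omega\ge\varrho\,w\exp(-\tilde m_I\alpha\pi^2/w).$$

Thus

$$\tilde m_I\ge\frac{w}{\alpha\pi^2}\Big\{\tfrac12\log(\delta^2N_I)-3\kappa\Big\}.$$

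Finally, $w/\alpha=(x''-x')/\theta-O(\log L)$. □

Define

$$A_n=\frac1{2\pi^2}\int\log\{1+nf_0(x)\}\,dx.$$

**Theorem 33.** *Assume Condition 4 and fix $\theta\in[\theta_-,\theta^*]$. With probability tending to one,*

$$\Big|\max_{\gamma,F}\{\ell_n(\theta,\gamma,F)-\lambda_n|F|\}-\ell_n^0-(1-\lambda_n)K_n(\theta)\Big|\le C(1+\lambda_n)R.$$

*Moreover, $A_n\asymp\log^2n$, and $K_n(\theta)\le A_n/\theta+O(R)$ uniformly on $[\theta_-,\theta^*]$. For each $\epsilon>0$,*

$$K_n(\theta)=A_n/\theta+O(R)\qquad\text{uniformly for }\theta_-\le\theta\le\theta^*-\epsilon.$$

With $\lambda_n=0$, the theorem says that twice the nonparametric log likelihood ratio equals $2K_n(\theta)$, the number of effective parameters, up to $o_p(\log^2n)$.

*Proof.* The first assertion is Lemma 30 with $\theta_1=\theta$.

By (10) and (23), $\sum_I(x''-x')\log N_I=2\pi^2A_n+O(\kappa L)$. So $A_n=O(L^2)$, and the upper bound for $K_n$ follows from (14) and Lemma 24. The matching lower bound follows from Lemma 32 with $\theta_1=\theta^*$, because $\delta$ is then bounded away from zero. Finally, $f_0(x)\ge f_0(0)e^{x/\theta_-}$ for $x\le0$, which gives $A_n\ge cL^2$. □

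**Theorem 34.** *Assume Condition 4. Then $\hat\gamma\to\gamma_0$ in probability, and the following hold.*

(a) *If $\liminf\lambda_n>1$, then $\hat\theta\to\theta^*$ in probability. In particular, $(\hat\theta,\hat\beta)$ is consistent if $G_0$ has a finite mean or is not equivalent to Lebesgue measure on $(0,\infty)$.*

(b) *If $\limsup\lambda_n<1$, then $\hat\theta\to\theta_-$ and $\hat\beta\to(\theta_0/\theta_-)\beta_0$ in probability.*

Thus when $\theta_0>\theta_-$, a penalty below the threshold overstates the Weibull shape and inflates all regression coefficients by a common factor.

*Proof.* Let $(\theta,\gamma)$ be the grid point nearest to $(\hat\theta,\hat\gamma)$. Lemma 30(b) gives $\hat\gamma\to\gamma_0$. Together with Lemma 8(c), it also gives $\theta\le\theta^*+o_p(1)$.

For (a), take $\theta_1=\theta^*$. If $\theta\le\theta^*$, comparing the estimator with the fit in Lemma 30(a) yields

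$$(1-\lambda_n)K_n(\theta)\ge(1-\lambda_n)K_n(\theta^*)-C(1+\lambda_n)R.$$

The ratio $(1+\lambda_n)/(\lambda_n-1)$ is bounded for large $n$. So, with a constant that also depends on $\liminf\lambda_n$,

$$K_n(\theta)\le K_n(\theta^*)+CR.\tag{35}$$

By Theorem 33, $K_n(\theta)-K_n(\theta^*)\ge c\epsilon L^2-O(R)$ whenever $\theta\le\theta^*-\epsilon$. This contradicts (35) for large $n$, so $\hat\theta\to\theta^*$. The last sentence of (a) follows from Lemma 8(d).

For (b) we may assume $\theta^*>\theta_-$. Take $\theta_1=\theta_-$. For $0\le\lambda\le1$ we have $\min(|F|,K)-\lambda|F|\le(1-\lambda)K$. Lemma 30 therefore gives

$$(1-\lambda_n)K_n(\theta\wedge\theta^*)\ge(1-\lambda_n)K_n(\theta_-)-CR.$$

By Theorem 33, $A_n/(\theta\wedge\theta^*)\ge A_n/\theta_--O(R)$. Since $R=o(A_n)$, it follows that $\theta\to\theta_-$ in probability. □

## 6. Rates of estimation

The comparison behind (35) also detects errors in $\theta$ that vanish at a polynomial rate. Under a moment condition, the true scale needs essentially no mass points far out in the upper tail of the frailty. A smaller scale needs them as soon as the tail of $D_\alpha$ rises above the sampling noise there.

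**Theorem 36.** *Assume parts 1, 2 and 4 of Condition 4, and suppose that $\liminf\lambda_n>1$. For all $d>0$, $s>0$ and $M<\infty$ there is a constant $C$ such that*

$$\mathbb P\Big\{|\hat\theta-\theta_0|+|\hat\beta-\beta_0|>n^{-d/(2d+1)}\exp\big(C(\log n)^{5/6}\sqrt{\log\log n}\,\big)\Big\}\longrightarrow0,$$

*uniformly over $(\theta_0,\gamma_0)\in\Theta\times\Gamma$ and all $G_0$ with $\int(v^{1+d}+v^{-s})\,dG_0\le M$.*

The exponent cannot be improved. Theorem 20 of Ishwaran (1996a), applied to $\log W$, shows that no estimator has a uniform rate faster than $n^{-d/(2d+1)}$ when $\mathbb EV^{1+d}$ and $\mathbb EV^{-1-d}$ are bounded by a constant greater than one. Our class contains such a class when $s\le1+d$, $M>2$ and $\theta_-<\theta_+$.

The estimator is the same for all $d$, $s$ and $M$. Hence, if the frailty has all positive moments and some negative moment, the error is at most $n^{-1/2+o(1)}$.

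*Proof.* Part 3 of Condition 4 holds uniformly over the class, and $\theta^*=\theta_0$ by Lemma 8(d). Constants may now also depend on $d$ and $\liminf\lambda_n$. Work on the event of Lemma 30 with $\theta_1=\theta_0$, and let $\theta$ be the grid scale nearest to $\hat\theta$. Put

$$t_*=n^{-1/(2d+1)},\qquad\text{so that}\qquad\sqrt{t_*/n}=t_*^{1+d}.$$

At scale $\theta_0$, the moment bounds give $c\le p(t)\le C$ for $t\le1$.

*The case $\theta>\theta_0$.* Put $\alpha=\theta_0/\theta$. By Lemma 8(a), $f_{\theta,\hat F}=f_{\theta_0,\tilde F}$, and $\tilde F$ is close. Because $f_{\theta,\hat F}$ is within $o(1)$ of $f_0$ in total variation, $\hat F$ gives mass at least $1/2$ to a fixed compact subset of $(0,\infty)$. Lemma 8(b) then gives

$$\tilde F[1/t_*,\,e/t_*]\ge c(1-\alpha)t_*^\alpha\ge c(1-\alpha)t_*.$$

Apply Lemma 16(b) with $B=1$ and $t'=t''=t_*$. The function $\chi$ is bounded below on $[1/t_*,e/t_*]$, and $\chi(v)\le C(vt_*)^{1+d}$ everywhere. Hence

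$$c(1-\alpha)t_*\le Ct_*^{1+d}+CQ^4\sqrt{t_*/n}.$$

So $\theta-\theta_0\le CQ^4t_*^d$.

*The case $\theta<\theta_0$.* Write $\delta=1-\theta/\theta_0=t_*^de^u$. We may assume $u\ge4\kappa$, since otherwise the desired bound holds. As $\delta\le1$, we have $u\le L$ and $t_*e^{-u}\ge t_*^{1+d}\ge1/n\ge t_-$.

Consider the blocks at scale $\theta_0$ that lie in $[t_*e^{-u},t_*]$. Their total logarithmic length is at least $u-2\kappa$. On each of them $N_I\ge cnt'$ and $t'^{\,1+d}\le\sqrt{t'/n}$. Therefore

$$G_0(J_I)\le Mt''^{\,1+d}\le CQ^{1+d}\tau_I,$$

and (13) with $B=1$ gives $m_I=O(L\log L)$. On the other hand,

$$\delta^2N_I\ge c\,t_*^{2d}e^{2u}\cdot nt_*e^{-u}=ce^u.$$

Use the second bound of Lemma 32 on these blocks and the first bound on all others. By Lemma 24,

$$K_n(\theta)-K_n(\theta_0)\ge\frac{(u-2\kappa)(u-C)}{2\pi^2}-O(R)\ge\frac{u^2}{2\pi^2}-O(R).$$

Comparison with (35) gives $u\le C\sqrt R$.

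In both cases $|\hat\theta-\theta_0|\le n^{-d/(2d+1)}e^{C\sqrt R}$. Lemma 30 also gives $|\hat\gamma-\gamma_0|\le2Q/\sqrt n$, so $\hat\beta=\hat\gamma/\hat\theta$ satisfies the same bound with a larger $C$. All constants and exceptional probabilities are uniform over the class. □
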